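\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\vlo}{\underline{v}_H}
\newcommand{\vhi}{\overline{v}_H}

\begin{document}

\title{How Much History Does Federated Client Selection Need? A Sharp Context-Length Law under Partial Visibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under partial visibility, a federated learning server chooses $K$ of the currently visible clients, and may base this choice on the last $H$ rounds only. We determine the cost of this truncation. For independent, identically distributed visible sets satisfying a strict Hall condition, the minimax rate of exact-gradient FedAvg on smooth nonconvex objectives is $T^{-2/3}+\sqrt{v_H/T}$. The decay of $v_H$ is governed by the probability $\rho$ that a round leaves the server no choice. If $\rho>0$, then $v_H=\rho^H H^{\Theta(\log\log H)}$, and for $N$ randomly available clients the constant in the exponent is $(N-1)/\log(K+1)$. If $\rho=0$, then $v_H$ is doubly exponentially small. The context length necessary and sufficient for the rate $T^{-2/3}$ is therefore $(1+o(1))\log T/(3\log(1/\rho))$ in the first case and $\Theta(\log\log T)$ in the second. If the Hall condition fails, as it does for a mobile server, no context length improves on $T^{-1/2}$. The lower bounds cover every frozen Q-network that reads models through a fixed low-dimensional projection. The matching selector uses its own selections as memory.
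\end{abstract}

\IEEEPARstart{I}{n} Federated Learning (FL) under partial visibility, each round offers the server a random \emph{cluster} of clients from which to select. Hou \textit{et al.}~\cite{hou} cast this task as a Partially Observable Markov Decision Process (POMDP) and let the agent act on the observations and actions of the last $H$ rounds. They assume that this window retains enough information, and they support the assumption by experiment. Their convergence bound does not involve $H$, and it contains a heterogeneity term that does not vanish. We ask how long the window has to be.

History helps because a server that knows which clients have been under-served can repay them. The participation imbalance then stays bounded instead of growing like a random walk, which improves the rate from $T^{-1/2}$ to $T^{-2/3}$. The imbalance, however, depends on the entire past.

One might expect the required window to depend on how long a client can stay out of sight. It depends instead on how long the server can be left \emph{without a choice}. A selection remains in the window for $H$ rounds, so a server with two or more options can use its choice to record information before that information expires. Under the random availability parameters of~\cite{hou}, a given client is invisible with probability $0.9$, yet the base of the exponential decay in $H$ is about $0.058$.

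Our contributions are the following. (1) We construct a selector that keeps participation balanced for far longer than it can remember, by writing a self-synchronizing code into its selections (Section~\ref{sec:methods}). (2) We prove matching lower bounds. These classify all i.i.d.\ visibility laws into three regimes, give the exact exponential rate, and give the exact second-order term under random availability (Section~\ref{sec:conv}). (3) We show that deleting past actions from the window can raise the required length from logarithmic to polynomial in $T$, and that averaging past global models cannot remove the cost of truncation (Section~\ref{sec:settings}).

\section{Related Work}

Several works study participation under intermittent availability. F3AST~\cite{f3ast} describes the achievable participation rates, selects greedily from running rate estimates, and reweights the updates. Wang and Ji~\cite{wangji} obtain $O(T^{-1/2})$ for mixing participation, with a bound that involves the long-run variance of the participation weights. Faster rates hold when participation is exactly regular or cyclic~\cite{wangji,cyclic}, which random visibility does not allow. Sun \textit{et al.}~\cite{sun} analyze one rule with a finite window, a minimum separation between participations. Gradient tracking removes participation error by changing the optimizer~\cite{focus}. We keep FedAvg~\cite{fedavg} and optimize over all selectors with a given window.

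The benefit of balance is known when memory is unlimited. The exponent $2/3$ appears for random reshuffling~\cite{rr}, and GraB~\cite{grab} derives it from bounded partial sums of gradient errors. Serving the longest connected queue is due to Tassiulas and Ephremides~\cite{te}. We use these ideas, together with exponential drift bounds~\cite{hajek} and the martingale decomposition of stochastic approximation~\cite{bmp}. Our contribution is the dependence on $H$.

For general POMDPs, Kara and Y\"uksel~\cite{kara} bound the loss of window policies from above through filter stability. Kutay \textit{et al.}~\cite{kutay} prove lower bounds for discounted control with a budget of memory bits, and Alon \textit{et al.}~\cite{alon} study such budgets in balanced allocation. In our problem the amount of writable memory is random and can drop to zero, and these fluctuations determine the answer. Using past actions as storage goes back to the finite-memory bandit literature~\cite{robbins,smith,cover}. Our code combines synchronizing prefixes~\cite{gilbert} with the Chinese remainder theorem. We know of no earlier matching bounds on the context length needed for client selection.

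\section{Methods}\label{sec:methods}

\subsection{Problem Formulation}

There are $N$ clients with objective $F=\frac1N\sum_iF_i$, and $1\le K<N$. The clusters $\cC^0,\cC^1,\dots$ are i.i.d.\ nonempty sets of clients with law $\nu$. Visibility is partial: some cluster $\cC^\circ$ of positive probability misses some client $i^\circ$. Let $\nu_0$ be the smallest positive probability of a cluster.

In round $t$ the server selects $\cS^t\subseteq\cC^t$ of size $\min(K,|\cC^t|)$. Each selected client takes $k$ gradient steps of size $\eta$ from $W^t$ and returns $W_i^t$. Starting from $W^0=0$, FedAvg sets
\begin{equation}\label{eq:fedavg}
W^{t+1}=\sum_ix_i^tW_i^t,\qquad x^t=\mathbf 1_{\cS^t}/|\cS^t|.
\end{equation}
This is the update analyzed in~\cite{hou}. Write $\gamma=k\eta\in(0,1]$ and $u=(1/N,\dots,1/N)$.

Let $b(\cC)$ be the number of admissible selections from $\cC$. A cluster, or its round, is \emph{forced} if $|\cC|\le K$ and \emph{free} otherwise. Define
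\[
\rho=\Pr(|\cC|\le K),\qquad b=\min_{\cC\text{ free},\ \nu(\cC)>0}b(\cC)\ge2,
\]
where $b$ is used only when $\rho<1$. The largest weight that a set $A$ of clients can receive in one round is
\[
Y_A(\cC)=\frac{\min(K,|\cC\cap A|)}{\min(K,|\cC|)}.
\]
We call $\nu$ \emph{steerable} if it satisfies the strict Hall condition
\begin{equation}\label{eq:hall}
\delta:=\min_{0<|A|<N}\big(\E Y_A-|A|/N\big)>0.
\end{equation}
This implies $\rho<1$, since $Y_A+Y_{A^c}=1$ in forced rounds.

Logarithms are natural unless a base is shown. The positive constants $c,C$ depend only on $(N,K,\nu)$ and may change from line to line. Asymptotic notation also treats $(N,K,\nu)$ as fixed.

\subsection{Selectors with Context Length $H$}

A \emph{selector with context length $H$} has a fixed linear map $P:\mathbb R^{d_{\rm model}}\to\mathbb R^{d_{\rm feat}}$, where $d_{\rm model}>d_{\rm feat}+N$. It chooses $\cS^t$ as an arbitrary function of
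\begin{itemize}
\item the round index $t$ and an independent random seed $\omega$;
\item the clusters $\cC^{t-H},\dots,\cC^t$ and selections $\cS^{t-H},\dots,\cS^{t-1}$;
\item the projected models $PW^s$ and $PW_i^s$, for $i\in\cC^s$ and $t-H\le s\le t$.
\end{itemize}
This class contains the Q-network of~\cite{hou} with frozen weights and projection, including its identity embeddings and its $\varepsilon$-greedy exploration. The selector constructed below ignores the models.

\subsection{The Debt Machine}

Assume that $\nu$ is steerable. We first describe a machine with an internal state. Algorithm~\ref{alg:main} will reconstruct that state from the window in every round.

\subsubsection{Debts}
Let $\Lambda=N\cdot K!$ and
\[
\Delta^t=\Lambda\,(u_i-x_i^t)_{i<N}\in\mathbb Z^{N-1},\qquad\|\Delta^t\|\le\Lambda.
\]
The machine stores an integer vector $D\in(-M/2,M/2]^{N-1}$, its \emph{debt}, where $M$ is specified below. After round $t$ it adds $\Delta^t$ to $D$ and reduces modulo $M$.

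\subsubsection{Writing Rounds}
Time is divided into periods of $B=\lceil8\sqrt N/\delta\rceil$ rounds. The first free round of a period, if there is one, is a \emph{writing round}. In it the machine outputs a symbol from $\{0,\dots,b-1\}$ by making the selection with that number in a fixed enumeration. In every other round it selects the top-$K$ visible clients for the scores $(D_1,\dots,D_{N-1},0)$, breaking ties by identity.

\subsubsection{Self-Synchronizing Frames}
For $g\ge2$, a \emph{$g$-frame} is a word
\[
0^g\,1\,w_1\,1\,w_2\,1\cdots w_g\,1,
\]
where each $w_j$ consists of $g-1$ arbitrary payload symbols. It has length $g^2+g+1$. In a concatenation of $g$-frames, $g$ consecutive zeros occur only as a header.

Fix $m\ge3$. The machine outputs a sequence of $m$-frames, each of length $\ell_0=m^2+m+1$. Their payloads interleave three \emph{streams}. One fixed payload position belongs to stream 2, one to stream 3, and the others to stream 1. The streams thus occupy the fractions
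\[
\sigma_1=(m^2-m-2)/\ell_0,\qquad\sigma_2=\sigma_3=1/\ell_0
\]
of the output. Stream 1 identifies a small debt from very few symbols. The other two identify larger debts, which are rarer and may take longer to read.

\subsubsection{Residue Packets}
Fix scales $2\le n_1\le n_2\le n_3$. For $r\le3$ and $a\le m$, let $q_{r,a}$ be the least power of the $a$-th prime that is at least $n_r^{1/m}$. Put $M_r=\prod_aq_{r,a}$ and $M=M_3$. Then $M_1\mid M_2\mid M_3$, and $n_r\le M_r=O(n_r)$ for fixed $m$.

Stream $r$ is a sequence of \emph{packets}. A packet is a $g_r$-frame whose payload injectively encodes a pair $(a,\,D\bmod q_{r,a})$, with $g_r$ as small as possible. For fixed $m$ and $n_r\to\infty$, its length is
\begin{equation}\label{eq:len}
\ell_r=(1+o(1))\tfrac{N-1}{m}\log_bn_r.
\end{equation}
When a packet ends, the machine loads the next one, using the next index $a$ in cyclic order and the current debt.

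A \emph{state} consists of $D$, the position in the outer frame, and a packet with a cursor for each stream. A \emph{run} may start from any state at the beginning of any period. It is then determined by the clusters.

\subsection{Algorithm}

The selector repeats the epoch in Algorithm~\ref{alg:main}, counting $t$ from the start of the epoch. Here $H\ge B$, and $z^0$ is a fixed state with zero debt. The lengths $T_0,T_1$ and the code parameters are chosen in the Appendix.

\begin{algorithm}[!t]
\caption{One epoch of selection with context length $H$}\label{alg:main}
\begin{algorithmic}[1]
\FOR{$t=0,\dots,T_0-1$}
\IF{$t\le H$}
\STATE Set $\tau(t)=0$ and $z=z^0$.
\ELSE
\STATE Set $\tau(t)=B\lceil(t-H)/B\rceil$.
\STATE Among the states at time $\tau(t)$ whose run reproduces $\cS^{\tau(t)},\dots,\cS^{t-1}$, let $z$ minimize $\|D\|_\infty$, with fixed tie-breaking.
\ENDIF
\STATE Run the machine from $z$ on $\cC^{\tau(t)},\dots,\cC^t$ and play its last selection.
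\ENDFOR
\STATE For $T_1$ rounds, play a memoryless randomized rule that makes the epoch's sum of $x^t-u$ have mean zero.
\end{algorithmic}
\end{algorithm}

A suitable state $z$ always exists, because the run used in round $t-1$ reproduces the selections through that round. Nothing outside the window is carried between rounds.

\section{Convergence Analysis}\label{sec:conv}

We use standard smoothness and bounded-gradient conditions, with their constants normalized to one.

\begin{assumption}[Smoothness]\label{as:smooth}
Each $\nabla F_i$ is $1$-Lipschitz, and $F(0)-\inf F\le1$.
\end{assumption}

\begin{assumption}[Bounded Stochastic Gradient]\label{as:grad}
The stochastic gradients use fresh independent samples. They are unbiased, with second moment at most $1$ and variance at most $\sigma^2$.
\end{assumption}

To isolate the effect of selection, we define the minimax rate for exact gradients:
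\[
\cR_H(T)=\inf_{\text{selector},\,\gamma}\ \sup_{F_1,\dots,F_N}\ \frac1T\sum_{t<T}\E\|\nabla F(W^t)\|^2.
\]
The selector has context length $H$, and the objectives satisfy Assumptions~\ref{as:smooth} and~\ref{as:grad} with $\sigma=0$.

\begin{theorem}[Context-Length Law]\label{th:main}
If $\nu$ is not steerable, then $\cR_H(T)\ge cT^{-1/2}$ for all $H$ and $T$. If $\nu$ is steerable, then for all sufficiently large $H$ and all $T\ge1$,
\begin{equation}\label{eq:main}
c\Big(T^{-\frac23}+\sqrt{\tfrac{\vlo}{T}}\Big)\le\cR_H(T)\le C\Big(T^{-\frac23}+\sqrt{\tfrac{\vhi}{T}}\Big),
\end{equation}
where $\vlo$ and $\vhi$ do not depend on $T$ and behave as follows.

\textbf{(i)} If $\rho=0$, both are $\exp(-e^{\Theta(H)})$.

\textbf{(ii)} If $\rho>0$, then
\begin{align*}
\vlo&=\rho^HH^{(\underline\alpha-o(1))\log\log H},&\underline\alpha&=1/\log b,\\
\vhi&=\rho^HH^{(\alpha+o(1))\log\log H},&\alpha&=(N-1)/\log b.
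\end{align*}

\textbf{(iii)} If the indicator vectors of the forced clusters of positive probability span $\mathbb R^N$, then (ii) holds with $\underline\alpha=\alpha$.
\end{theorem}

\begin{remark}[On the Exponent]
A stretch of $\log H$ forced rounds can create about $(\log H)^{N-1}$ different debts, each with probability $H^{-O(1)}$. Distinguishing them takes $j\approx\alpha\log\log H$ symbols. A window offers fewer than $j$ symbols with probability about $\rho^HH^j$. The difficulty in the upper bound is that these symbols must be readable wherever the window starts, although the debt changes between them.
\end{remark}

\begin{remark}[Stochastic Gradients]
For $\sigma>0$, the upper bound holds with $\vhi+\sigma^2/k$ in place of $\vhi$. A context length independent of $T$ therefore brings the participation noise below the gradient noise.
\end{remark}

All results of this section are proved in the Appendix.

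\section{Analysis of Visibility Settings}\label{sec:settings}

\subsection{Partial Visibility Settings}

\textbf{Mobile Server (MS).} The clusters are the parts of a partition into two or more regions. The values $\E Y_A$ over the regions $A$ sum to one, so \eqref{eq:hall} fails.

\textbf{Random Availability (RA).} Each client is visible independently with probability $p\in(0,1)$, and empty rounds are discarded. Every permutation-invariant law with $\rho<1$ is steerable. Indeed, $Y_A\ge|\cC\cap A|/|\cC|$, the right side has mean $|A|/N$, and the inequality is strict for a free cluster that meets both $A$ and $A^c$. Singletons are forced, so Theorem~\ref{th:main}(iii) applies with $b=K+1$.

\textbf{Fixed-Size Clusters.} A uniformly random cluster of a fixed size strictly between $K$ and $N$ gives a steerable law with $\rho=0$.

\subsection{Impact of Context Length $H$}

Fix a sufficiently large constant $C_*$. Let $H^*(T)$ be the least $H$ with $\cR_H(T)\le C_*T^{-2/3}$.

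\begin{corollary}\label{cor:H}
As $T\to\infty$, $H^*(T)$ is eventually infinite if $\nu$ is not steerable. For steerable $\nu$, it is $\Theta(\log\log T)$ if $\rho=0$ and $(1+o(1))\log T/(3\log(1/\rho))$ if $\rho>0$. In case (iii) of Theorem~\ref{th:main},
\[
H^*(T)=\frac{\frac13\log T+(\alpha+o(1))\log\log T\,\log\log\log T}{\log(1/\rho)}.
\]
\end{corollary}

Table~\ref{tab:H} compares settings in which every client is visible in about a tenth of the rounds. The required context lengths differ greatly, although the clients are seen equally often.

\begin{table}[!t]
\centering
\caption{Context length needed for the rate $T^{-2/3}$ ($N=100$, $K=5$).}\label{tab:H}
\begin{tabular}{@{}ll@{}}
\toprule
Visibility & Context length\\
\midrule
Uniformly random 10 clients & $\Theta(\log\log T)$\\
RA, $p=0.1$ ($\rho\approx0.058$) & $\sim\log T/(3\log(1/\rho))$\\
RA, $p=0.1$, past actions deleted & $\Omega(T^{1/6})$\\
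MS, 10 regions of 10 clients & none suffices\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Ablation: Past Actions and Temporal Aggregation}

Past selections might seem redundant, since the selector produced them itself. One might also hope to filter out the remaining noise by averaging global models, as the temporal aggregation of~\cite{hou} does. The next theorem addresses both points.

\begin{theorem}\label{th:abl}
\textbf{(i)} Under RA with $K\ge3$, the minimax rate over selectors whose window omits past selections is at least $c/((H+1)\sqrt T)$.

\textbf{(ii)} Allow any deterministic learning-rate schedule, and let each global model be any predetermined linear combination of earlier global models and client averages. For every $\nu$ and every selector with context length $H$, there are objectives $F_i(W)=\frac12\|W-z_i\|^2$ with $\|z_i\|\le1$ such that
\[
\E\|\nabla F(W^T)\|^2\ge\frac{\nu_0\,\rho^H}{8K^2N^2(H+1)T}.
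\]
\end{theorem}

\section{Conclusion}

The history needed for client selection is governed by the rounds in which the server has no choice. For steerable visibility, the optimal rate of FedAvg requires a logarithmic window if such rounds occur and a doubly logarithmic window if they do not. For all other i.i.d.\ laws, history cannot improve on $T^{-1/2}$.

\textbf{Limitations and Future Work.} The law is asymptotic in $H$ for fixed $N$, so it does not predict accuracy at the small context lengths tested in~\cite{hou}. Our selector knows $\nu$ and decodes by exhaustive search, and we report no experiments. The lower bounds choose the objective after the projection is fixed. They do not cover agents that read full updates or keep learning from rewards. Correlated visibility remains open, as does the second-order constant when the forced clusters do not span.

\appendix

We state five lemmas, derive the main results from them, and then prove the lemmas. In the upper bound, $\cF_t$ is generated by the clusters and selection coins of the rounds before $t$, and is trivial for $t\le0$. For a random vector, $\Var$ denotes the trace of its covariance.

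\subsection{Key Lemmas}

\begin{lemma}[Steering]\label{lem:steer}
Let $\nu$ be steerable, and let $x$ be the weight vector of the top-$K$ selection for scores $y\in\mathbb R^N$. Then
\[
\E\langle y,x-u\rangle\ge\delta\,(\max_iy_i-\min_iy_i).
\]
Moreover, if $\sum_iz_i=0$ and $\|z\|\le\delta/\sqrt N$, some memoryless randomized rule has mean weight vector $u+z$.
\end{lemma}

Let $j_1\le j_2\le j_3$ be the least nondecreasing integers with $j_r\ge(m+1)\ell_r/\sigma_r+2\ell_0$.

\begin{lemma}[Reading]\label{lem:read}
Suppose that two runs have the same clusters and selections over an interval that begins at a period boundary and contains at least $j_r$ writing rounds. Then their debts are congruent modulo $M_r$ throughout the interval.
\end{lemma}

\begin{lemma}[Balance]\label{lem:bal}
Let $\nu$ be steerable and $H$ sufficiently large. There are code parameters and a number $\vhi\le1$, of the form stated in Theorem~\ref{th:main}, such that Algorithm~\ref{alg:main} with $T_0=\lfloor1/\vhi\rfloor$ satisfies
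\[
\E\Big\|\sum_{s<t}(x^s-u)\Big\|^2\le C\qquad(t\le T_0).
\]
\end{lemma}

\begin{lemma}[Descent]\label{lem:desc}
Suppose that a selector ignores the models and that
\[
x^t-u=h^t-h^{t+1}+\mu^t,
\]
where $h^t$ is $\cF_t$-measurable, $h^0=0$, $\E\|h^t\|^2\le C$, $\E[\mu^t\mid\cF_t]=0$, and $\sum_{t<T}\E\|\mu^t\|^2\le C(1+vT)$. Under Assumptions~\ref{as:smooth} and~\ref{as:grad}, for $\gamma\le1/6$,
\[
\frac1T\sum_{t<T}\E\|\nabla F(W^t)\|^2\le C\Big(\frac1{\gamma T}+\gamma^2+\gamma v+\frac{\gamma\sigma^2}k\Big).
\]
\end{lemma}

For the last lemma, consider a selector whose projected models are all zero. Let $\cH_t$ consist of the clusters and selections of rounds $t-H,\dots,t-1$. Fix an integer $n\ge1$ and a real $q>0$. Call time $t$ \emph{rich} if, given $(\omega,\cH_t)$, the sum $x^t+\dots+x^{t+n-1}$ has more than $q$ possible values. Put
\[
L=n+H,\qquad\zeta=\Pr\Big(\prod_{s=1}^Hb(\cC^s)\le q\Big).
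\]
For $\beta\in(0,1]$, define
\begin{equation}\label{eq:y}
y^0=0,\qquad y^{t+1}=(1-\beta)y^t+\beta(x^t-u).
\end{equation}

\begin{lemma}[Collision]\label{lem:coll}
If $2/T\le\beta\le1/(4K!L^2)$, then
\[
\sum_{t<T}\E\|y^t\|^2\ge c\,\beta\,\frac{\zeta\nu_0^n}{L}\sum_{s<T/2}\Pr(s\text{ is rich}).
\]
\end{lemma}

\subsection{Proof of the Main Results}

\begin{proof}[Proof of Theorem~\ref{th:main}, upper bound]
Take $T_0$ from Lemma~\ref{lem:bal}. The vector $\bar X=\E\sum_{t<T_0}(x^t-u)$ has norm at most $C$ and coordinate sum zero. By Lemma~\ref{lem:steer}, for a sufficiently large constant $T_1$, some memoryless rule has mean $u-\bar X/T_1$. Use it in the last step of Algorithm~\ref{alg:main}. The epochs are then i.i.d., and each has mean deviation zero.

Within an epoch, let $X_t$ be the sum of $x^s-u$ over its rounds $s<t$, and let $X$ be the sum over the whole epoch. Set
\[
h^t=\E[X\mid\cF_t]-X_t,\quad\mu^t=\E[X\mid\cF_{t+1}]-\E[X\mid\cF_t].
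\]
The vector $h^t$ vanishes at both ends of the epoch, so these definitions are consistent across epochs. We have $x^t-u=h^t-h^{t+1}+\mu^t$ and $\E\|h^t\|^2\le C$. The sum of $\E\|\mu^t\|^2$ over an epoch equals $\E\|X\|^2\le C$. Hence Lemma~\ref{lem:desc} applies with $v=\vhi$. Choosing
\[
\gamma=\tfrac16\min\big\{T^{-1/3},\,((\vhi+\sigma^2/k)T)^{-1/2}\big\}
\]
gives the upper bound and its stochastic version.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}, lower bounds]
\emph{Step 1: the instance.} Fix a selector and $\gamma$. Choose orthonormal coordinates $(w_0,w)\in\mathbb R\times\mathbb R^N$ on a subspace of $\ker P$. Define
\[
F_i(W)=\chi(w_0)+\Psi\big(w-\tfrac14(e_i-u)\big).
\]
Here $\Psi(z)=\|z\|^2/2$ for $\|z\|\le1/2$, and $\Psi(z)=\|z\|/2-1/8$ otherwise. Let $\theta=\frac12\min\{1,(\gamma T)^{-1/2}\}$. The derivative $\chi'$ equals $-\theta$ up to $\theta\gamma T$, rises with slope one to zero, and then stays zero. Both assumptions hold.

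All models remain in $\ker P$. The coordinate $w_0$ advances by $\theta\gamma$ per round. The vector $w$ stays in the convex hull of the points $(e_i-u)/4$. This hull has diameter below $1/2$, so only the quadratic part of $\Psi$ is used. Consequently $w^t=y^t/4$, where $y^t$ follows \eqref{eq:y} with $\beta=1-(1-\eta)^k\in[\gamma/2,\gamma]$. The error to be bounded is
\[
\mathcal E=\theta^2+\mathcal Y/16,\qquad\mathcal Y=\frac1T\sum_{t<T}\E\|y^t\|^2.
\]
If $\beta T<32N$ or $\mathcal Y>1/(128N^2)$, then $\mathcal E\ge c$ and all the claims hold. We assume otherwise from now on. In particular, $\theta^2\ge1/(8\beta T)$.

Since $\|y^{t+1}\|+\|y^t\|\ge\beta\|x^t-u\|\ge\beta\sqrt{1/K-1/N}$,
\begin{equation}\label{eq:beta2}
\mathcal Y\ge c\beta^2.
\end{equation}
This gives $\mathcal E\ge cT^{-2/3}$.

\emph{Step 2: laws that are not steerable.} Take a nonempty proper set $A$ with $\E Y_A\le|A|/N$. We may assume that $Y_A$ is not almost surely $|A|/N$. Otherwise $Y_A<1$, so $|\cC\cap A|<K$ and $Y_A=\sum_{i\in A}Y_{\{i\}}$ almost surely. We can then replace $A$ by a singleton with $\E Y_{\{i\}}\le1/N$, and $Y_{\{i\}}$ never equals $1/N$.

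For every selector,
\[
\sum_{i\in A}y_i^t\le Z:=\beta\sum_{s<t}(1-\beta)^{t-1-s}\big(Y_A(\cC^s)-|A|/N\big).
\]
Let $t\ge1/\beta$. If $\E Y_A<|A|/N$, then $\E Z\le-c$. Otherwise $Z$ is a sum of independent centered variables, with $\E Z^2\ge c\beta$ and $\E Z^4\le C\beta^2$. H\"older's inequality then gives $\E Z_-=\frac12\E|Z|\ge c\sqrt\beta$, where $Z_-=\max(-Z,0)$. In both cases $\E\|y^t\|^2\ge c\beta$. Thus $\mathcal Y\ge c\beta$ and $\mathcal E\ge cT^{-1/2}$.

\emph{Step 3: many times are rich.} Suppose in this step that $\beta\le1/(4K!L^2)$.

In case (iii), take $q=(n/N)^{N-1}$. Choose $N$ forced clusters with linearly independent weight vectors. Use each of the first $N-1$ between $0$ and $\lfloor n/N\rfloor$ times, and fill the remaining rounds with the last. This produces more than $q$ sums, so every time is rich.

In general, take $q=n/(2N)$ and $i=i^\circ$. Suppose that, starting from $(\omega,\cH_s)$, some sequence of $n$ clusters gives client $i$ total weight at least $q$. Replacing a final part of this sequence by copies of $\cC^\circ$ realizes each of its partial sums. These rise from $0$ to at least $q$ in steps of at most one, so $s$ is rich. Therefore
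\[
\E(x_i^s+\dots+x_i^{s+n-1})\le q+n\Pr(s\text{ is rich}).
\]
Summing over $s<T'=\lceil T/2\rceil$ gives
\[
\sum_{s<T'}\Pr(s\text{ is rich})\ge\sum_{s<T'}\E x_i^s-n-\frac{T'}{2N}.
\]
By \eqref{eq:y}, $\sum_{s<T'}(x^s-u)=y^{T'}/\beta+\sum_{s<T'}y^s$. We have $|y_i^{T'}|\le1$, and Cauchy--Schwarz gives $\sum_{s<T'}\E|y_i^s|\le T'/(8N)$. Using $n\le1/\beta$ and $\beta T\ge32N$,
\[
\sum_{s<T'}\Pr(s\text{ is rich})\ge\frac{3T'}{8N}-\frac2\beta\ge\frac{T'}{4N}.
\]

\emph{Step 4: parameters.} Define $\vlo=\zeta\nu_0^n/L^2$. If $\beta\le1/(4K!L^2)$, Step 3 and Lemma~\ref{lem:coll} give $\mathcal Y\ge c\beta\vlo$. For larger $\beta$, the same bound follows from \eqref{eq:beta2}. Hence
\[
\mathcal E\ge c\big(1/(\beta T)+\beta\vlo\big)\ge c\sqrt{\vlo/T}.
\]
If $\rho=0$, take $n=2N\cdot2^{NH}$. Since $b(\cC)\le2^N$, we get $\zeta=1$ and $\vlo=\exp(-e^{\Theta(H)})$.

If $\rho>0$, take $n=\lceil\log H\rceil$ and $j=\lfloor\log_bq\rfloor$. Fix a free cluster of positive probability with exactly $b$ selections. Placing it in $j$ rounds and forced clusters in the others shows that
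\[
\zeta\ge\binom Hj\nu_0^j\rho^{H-j}\ge\rho^H(\nu_0H/j)^j.
\]
Here $j=(\underline\alpha+o(1))\log\log H$, with $\underline\alpha=\alpha$ in case (iii). Also $\nu_0^n/L^2=H^{-O(1)}$. Replacing $\vlo$ by the resulting lower bound completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:H}]
The case of laws that are not steerable is immediate. Otherwise, $\cR_H$ is nonincreasing in $H$, so \eqref{eq:main} implies $H^*(T)\to\infty$. For large $H$, the condition $\vhi\le T^{-1/3}$ is sufficient and $\vlo=O(T^{-1/3})$ is necessary. Take logarithms and solve for $H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:abl}]
\textbf{(i)} Let $\cH_t$ contain only the clusters, and take $n=1$. In a block of $L=H+1$ rounds, fix the last $H$ clusters arbitrarily. Compare the first clusters $\{1,\dots,K-1\}$ and $\{2,\dots,K\}$, which lead to the same final window. The later forced rounds contribute equally in the two cases, and the free rounds contribute multiples of $1/K$. The total weights of client 1 therefore differ by an element of $\frac1{K-1}+\frac1K\mathbb Z$, which is nonzero for $K\ge3$.

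This supplies the colliding pair in the proof of Lemma~\ref{lem:coll} for every initial window and every choice of the last $H$ clusters. That lemma therefore holds with $\zeta$ and all richness probabilities replaced by one. Steps 1 and 4 above give the claim with $\vlo=\nu_0/(H+1)^2$.

\textbf{(ii)} Let $i=i^\circ$, let $z_i$ be a unit vector in $\ker P$, and set the other centers to zero. By induction, $W^T=Xz_i$ with $X=\sum_{t<T}a_tx_i^t$ for deterministic coefficients $a_t$. Put $a_t=0$ for $t\ge T$.

Consider a block consisting of round $t$ and $H$ further rounds, and fix forced clusters in the latter. The final window then does not depend on $\cC^t$. If some value of $\cC^t$ leads to selecting $i$, compare it with $\cC^\circ$. The block's contribution to $X$ changes by at least $|a_t|/K$. Its expected variance, given the seed and both boundary windows, is thus at least $\nu_0\rho^Ha_t^2\Pr(i\in\cS^t)/(4K^2)$.

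Apply Fact~\ref{fact:block} below and average over the $H+1$ alignments of the blocks. With $\varsigma=\nu_0\rho^H/(4K^2(H+1)T)\le1$, Cauchy--Schwarz gives
\[
\Var X\ge\varsigma T\sum_ta_t^2\Pr(i\in\cS^t)\ge\varsigma(\E X)^2.
\]
Finally, $\E\|\nabla F(W^T)\|^2=\E(X-1/N)^2$ is at least $\varsigma(\E X)^2+(\E X-1/N)^2\ge\varsigma/(2N^2)$.
\end{proof}

\subsection{Proof of the Lemmas}

\begin{fact}\label{fact:block}
Suppose that the projected models are zero. Let $0\le t_0<\dots<t_p$, and let $X$ be a deterministic linear function of $x^0,\dots,x^{t_p-1}$. If $\xi_l$ is the contribution of the rounds in $[t_{l-1},t_l)$, then
\[
\Var X\ge\sum_{l=1}^p\E\Var(\xi_l\mid\omega,\cH_{t_{l-1}},\cH_{t_l}).
\]
\end{fact}

\begin{proof}
Given $\omega$ and the initial window of a block, its selections and final window are functions of its own clusters. Conditioning on $\omega$ and all boundary windows therefore constrains the clusters of each block separately. The blocks and the segment $[0,t_0)$ remain independent, so their conditional variances add. The law of total variance completes the proof.
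\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:steer}]
The top-$K$ selection gives weight $Y_{A_s}$ to every level set $A_s=\{i:y_i>s\}$. Hence
\[
\E\langle y,x-u\rangle=\int_{\min y}^{\max y}\big(\E Y_{A_s}-|A_s|/N\big)\,ds,
\]
and \eqref{eq:hall} gives the first claim. The mean deviations of memoryless rules form a compact convex subset of the hyperplane $\sum_iz_i=0$. For $y$ in this hyperplane, the support function of that set is at least $\delta\|y\|_\infty\ge\delta\|y\|/\sqrt N$. The set therefore contains the stated ball.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:read}]
The two runs have the same writing rounds and output the same symbols. Among at least $2\ell_0$ symbols there is a complete outer header of the first run. It must also be a header of the second run. Their outer positions therefore agree throughout, and so do their outputs on stream $r$.

That stream outputs at least $\sigma_r(j_r-\ell_0)\ge(m+1)\ell_r$ symbols. The first run thus finishes its initial packet and then loads and outputs $m$ complete packets. Their headers force the second run to load the same packets in the same rounds. So for each $a\le m$, the two debts agree modulo $q_{r,a}$ at some time.

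Both runs add the same increments, so the difference of their debts is constant modulo $M$. The numbers $q_{r,a}$ divide $M$ and are pairwise coprime. Hence the difference is always zero modulo $M_r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bal}]
Let the loop of Algorithm~\ref{alg:main} continue indefinitely. Write $D^t$ for the debt, just before round $t$, of the run used in round $t$. Say that a \emph{slip} occurs at time $t+1$ if $D^{t+1}\not\equiv D^t+\Delta^t\pmod M$. Both $D^t$ and the event of a slip at $t$ are $\cF_t$-measurable. The constants in Steps 1--3 do not depend on $H$, $m$, or the scales $n_r$.

\emph{Step 1: debts are small in the absence of slips.} Let $\tilde\Delta^t$ be the increment of the top-$K$ selection for the scores $(D^t,0)$. By Lemma~\ref{lem:steer},
\[
\E[\langle D^t,\tilde\Delta^t\rangle\mid\cF_t]\le-\Lambda\delta\|D^t\|/\sqrt N.
\]
The actual increment differs from $\tilde\Delta^t$ only in writing rounds, and then by at most $2\Lambda$. Let $I_t$ indicate that the current period has had no writing round before round $t$, and put
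\[
U_t=\|D^t\|+2\Lambda I_t+2\Lambda(t\bmod B)/B.
\]
The second term pays for a writing round, and the third pays for resetting $I_t$ at a period boundary. Reduction modulo $M$ does not increase the norm. So, unless there is a slip at $t+1$,
\[
U_{t+1}-U_t\le\Xi_t:=\|D^t+\tilde\Delta^t\|-\|D^t\|+2\Lambda/B.
\]
We have $|\Xi_t|\le3\Lambda$. The inequality
\[
\|D+\Delta\|-\|D\|\le\big(\langle D,\Delta\rangle+\|\Delta\|^2/2\big)/\|D\|
\]
and the choice of $B$ give $\E[\Xi_t\mid\cF_t]\le-\Lambda\delta/(2\sqrt N)$ whenever $\|D^t\|\ge2\Lambda\sqrt N/\delta$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we find constants $\lambda,\kappa>0$ with
\[
\E[e^{\lambda U_{t+1}};\text{no slip at }t+1\mid\cF_t]\le e^{-\kappa}e^{\lambda U_t}+C.
\]
Let $R_0=\lceil\lambda\sqrt NM/\kappa\rceil$. Iterate this bound for $R_0$ steps, or from $D^0=0$ if $t<R_0$. Since $\|D^s\|\le U_s\le\sqrt NM+4\Lambda$,
\begin{equation}\label{eq:tail}
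\E\big[e^{\lambda\|D^t\|};\text{no slip in }(t-R_0,t]\ \big|\ \cF_{t-R_0}\big]\le C.
\end{equation}

\emph{Step 2: slips are rare.} No slip occurs at $t\le H$. For $t>H$, let $f_t$ count the writing rounds in $[\tau(t),t)$. It depends only on the clusters of that interval. Put $p_r=\sup_{t>H}\Pr(f_t<j_r)$ and $R=R_0+H$.

The runs used in rounds $t-1$ and $t$ both reproduce the selections in $[\tau(t),t)$. A slip at $t$ means that their debts differ. By Lemma~\ref{lem:read}, this requires $f_t<j_3$.

Call a slip at $t$ \emph{fresh} if there is no slip in $(t-R,t)$. In that case the earlier run has debt $D^{\tau(t)}$ at time $\tau(t)$, as one sees by subtracting the intervening increments from $D^{t-1}$. The later run starts from a different debt $D'$, and minimality gives $\|D'\|_\infty\le\|D^{\tau(t)}\|_\infty$. If $f_t\ge j_r$, the two are congruent modulo $M_r$, so $\|D^{\tau(t)}\|\ge M_r/2$.

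Now $f_t$ is independent of $\cF_{\tau(t)}$. Split into the cases $f_t<j_1$, $j_1\le f_t<j_2$, and $j_2\le f_t<j_3$, and apply \eqref{eq:tail} at time $\tau(t)$. Given $\cF_{t-R}$, a fresh slip at $t$ has probability at most
\[
\epsilon_0=p_1+Ce^{-\lambda M_1/2}p_2+Ce^{-\lambda M_2/2}p_3.
\]
For an arbitrary slip at $t$, consider the first slip in $(t-H,t]$. Either it is fresh, or there is a slip at some $s\in(t-H-R,t-H]$. In the latter case $f_s<j_3$ and $f_t<j_3$, and these events concern disjoint sets of rounds. Hence
\begin{equation}\label{eq:slip}
\Pr(\text{slip at }t\mid\cF_{t-3R})\le\epsilon_1:=H\epsilon_0+Rp_3^2.
\end{equation}

\emph{Step 3: the lost debt is small.} Let $J_t=D^{t+1}-D^t-\Delta^t$, so that $\|J_t\|\le CM$. If $J_t\ne0$, then either there is a slip at $t+1$ or $\|D^t\|\ge M/2-\Lambda$. By \eqref{eq:tail} and \eqref{eq:slip},
\[
\Pr(J_t\ne0\mid\cF_{t-4R})\le\epsilon:=(R+1)\epsilon_1+Ce^{-\lambda M/2},
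\]
and $\E\|D^t\|^2\le C+NM^2\epsilon$.

Put $v=M^2R\epsilon$, and suppose that $v\le1$ and $t\le1/v$. Let $\mathcal N$ count the indices $s<t$ with $J_s\ne0$. Treating pairs at distance at most $4R$ separately from the others gives
\[
\E\mathcal N^2\le(8R+1)t\epsilon+t^2\epsilon^2\le C/M^2.
\]
Therefore $\sum_{s<t}\Delta^s=D^t-\sum_{s<t}J_s$ has second moment at most $C$. So does $\sum_{s<t}(x^s-u)$, because its coordinates sum to zero. It remains to bound $v$.

\emph{Step 4: parameters.} If $\rho=0$, every period has a writing round, so $f_t\ge H/B-2$. Take $m=3$ and $n_1=n_2=n_3=e^{cH}$. By \eqref{eq:len}, $j_3\le H/B-2$ for small $c$ and large $H$. Then all $p_r$ vanish, and
\[
v=CM^2Re^{-\lambda M/2}=\exp(-e^{\Theta(H)}).
\]

If $\rho>0$, fix $m$ and take
\[
n_1=(\log H)^{1+1/m},\qquad n_2=(\log H)^3,\qquad n_3=H^2.
\]
By \eqref{eq:len}, $j_2=O(\log\log H)$, $j_3=O(\log H)$, and
\[
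j_1=(\alpha_m+o(1))\log\log H,\qquad\alpha_m=\frac{(1+1/m)^2}{\sigma_1}\,\alpha.
\]
The interval $[\tau(t),t)$ contains at least $H/B-2$ complete periods. Each independently lacks a writing round with probability $\rho^B$. A union bound gives
\[
p_r\le H^{j_r}\rho^{H-B(j_r+2)}=\rho^HH^{(1+o(1))j_r}.
\]
Since $j_2\log H=o(M_1)$ and $j_3\log H=o(M_2)$, the last two terms of $\epsilon_0$ are $o(\rho^H)$. So are $Rp_3^2$ and $e^{-\lambda M/2}$, because $\rho<1$ and both $M$ and $R$ are $\Theta(H^2)$. Thus
\[
v\le\rho^HH^{(\alpha_m+o(1))\log\log H}.
\]
Finally, $\alpha_m\to\alpha$, and the constants in Steps 1--3 do not depend on $m$. Letting $m$ grow sufficiently slowly with $H$ gives the stated $\vhi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:desc}]
Let $G_t$ be the matrix with columns $\nabla F_i(W^t)$, and let $g_t=G_tu=\nabla F(W^t)$. Then $\|G_t\|\le\sqrt N$ and $\|G_{t+1}-G_t\|\le\sqrt N\|W^{t+1}-W^t\|$. Write
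\[
W^{t+1}=W^t-\gamma(G_tx^t+d_t+\xi_t),
\]
where $d_t$ is the average change of the exact gradients along the local steps and $\xi_t$ is the average gradient noise. Conditionally on all clusters and selection coins, the assumptions give second moments at most $\gamma^2$ for $d_t$ and for $W^{t+1}-W^t$, and at most $\sigma^2/k$ for $\xi_t$.

Set $V^t=W^t-\gamma G_th^t$. Then $V^{t+1}=V^t-\gamma(g_t+r_t+z_t)$, where
\[
r_t=d_t+(G_{t+1}-G_t)h^{t+1},\qquad z_t=G_t\mu^t+\xi_t.
\]
The term $z_t$ has mean zero given everything before round $t$. Both $r_t$ and $r_t'=\nabla F(V^t)-g_t$ have second moment at most $C\gamma^2$. By Young's inequality,
\[
\langle g_t+r_t',g_t+r_t\rangle\ge\tfrac12\|g_t\|^2-\tfrac32\big(\|r_t\|^2+\|r_t'\|^2\big).
\]
Smoothness and $\gamma\le1/6$ therefore yield
\begin{align*}
\tfrac\gamma4\E\|g_t\|^2\le{}&\E F(V^t)-\E F(V^{t+1})+C\gamma^3\\
&+3\gamma^2\big(N\E\|\mu^t\|^2+\sigma^2/k\big).
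\end{align*}
Sum over $t<T$, use $V^0=0$, and divide by $\gamma T/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coll}]
Fix $(\omega,\cH_s)$ for which $s$ is rich, and let
\[
\xi=\sum_{t=s}^{s+L-1}(1-\beta)^{s+L-1-t}x^t.
\]
Fix the last $H$ clusters of this block so that the product of their values $b(\cC)$ is at most $q$. The final window $\cH_{s+L}$ then has at most $q$ possible values. By richness, two sequences of the first $n$ clusters have different sums but lead to the same final window.

These two sequences have the same last $H$ selections. Their undiscounted block sums thus differ, and they differ by at least $1/K!$. Discounting moves each sum by at most $\beta L^2\le1/(4K!)$, so the two values of $\xi$ are at least $1/(2K!)$ apart. One of them lies at distance at least $1/(4K!)$ from their common conditional mean. Each sequence has probability at least $\nu_0^n$. Summing over the last $H$ clusters and averaging over $(\omega,\cH_s)$ gives
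\[
\E\Var(\xi\mid\omega,\cH_s,\cH_{s+L})\ge c\,\zeta\nu_0^n\Pr(s\text{ is rich}).
\]
Now cut the rounds before $t$ into blocks of length $L$, going backward from $t$. By Fact~\ref{fact:block},
\[
\E\|y^t\|^2\ge c\beta^2\zeta\nu_0^n\sum_{l=1}^{\lfloor t/L\rfloor}(1-\beta)^{2lL}\Pr(t-lL\text{ is rich}).
\]
Sum this over $t<T$. Since $1/\beta\le T/2$, each $s<T/2$ appears with every $l\le1/(\beta L)$. There are at least $1/(2\beta L)$ such $l$, and each has $(1-\beta)^{2lL}\ge1/16$. This proves the lemma.
\end{proof}

\end{document}
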